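# When Can Local Message Passing for Smoothed MAP Inference Ignore Delays?

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous solvers for relaxations of maximum a-posteriori (MAP) inference are usually analyzed under a limit on the delay. We ask whether a better update rule could make this limit unnecessary. We consider pairwise models and all local rules that have compact state spaces and continuous updates, and that solve tree models from any initial state. Schedules and initial conditions are worst-case.

On every smoothed model, the least error attainable in $R$ asynchronous rounds equals, up to one round, the influence of the depth-$R$ boundary in the universal cover. With two labels and soft-max smoothing at temperature $\gamma$, this influence always vanishes, although that can take $e^{\Omega(1/\gamma)}$ rounds. With three or more labels, there is a ferromagnetic Potts model on which it persists for every sufficiently accurate convex smoothing. On that model, a constant number of adversarially scheduled workers can make a rule oscillate forever whenever the rule only loads and stores, is symmetric and continuous, has compact convex state spaces, and has locally optimal fixed points.

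## 1 Introduction

MAP inference in large graphical models is commonly approached through a linear programming (LP) relaxation, which is smoothed and then solved by passing messages. Each update touches a small part of the model, so it is tempting to let many workers perform updates at once without coordination. Meshi and Schwing [2017] showed that this works well for exact block minimization, which has no step size to tune. Their guarantee requires the delay to be small relative to the gradient, and their simulations diverge when there are too many workers.

It is not clear whether this limitation belongs to the algorithm or to the problem. Other algorithms could store more, send richer messages, damp their updates, or use a different smoothing. Some problems, such as shortest paths, have algorithms that converge however stale their inputs are. The smoothed MAP problem is strictly convex and has local structure, so one might expect such an algorithm here too.

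In this work we settle the question for a broad class of algorithms on pairwise models. A *local rule* keeps a state in a compact space at each node and updates it continuously, using the potentials at that node and the messages of its neighbors. We require only that it solve tree models from any initial state when there is no delay. We call it *delay-proof* if its worst-case error tends to zero with the number of asynchronous rounds, whatever the delays and initial conditions. Our results are as follows.

- **A characterization.** A smoothed model admits a delay-proof rule exactly when boundary influence vanishes on its universal cover. One rule, min-sum applied to the convex objective, is within one round of the best possible on every model (Theorem 1).
- **Two labels.** Every binary model with soft-max smoothing admits a delay-proof rule. However, on a four-node model every rule needs a number of rounds exponential in $1/\gamma$ (Theorem 2).
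- **Three or more labels.** There is a fixed ferromagnetic Potts model with no delay-proof rule, for any sufficiently accurate convex smoothing (Theorem 3).
- **Boundedly many workers.** On that model, a constant number of workers can prevent convergence of any rule that only loads and stores, subject to mild convexity, continuity, symmetry and fixed-point conditions. The workers may choose their nodes at random, provided the scheduler sees the choices (Theorem 4).

The obstruction is invisible on finite graphs, where strict convexity forces a unique solution. On the infinite tree the same local optimality conditions can have several solutions, and stale reads allow a scheduler to reproduce them inside a finite graph.

## 2 Related Work

Sequential message passing for the smoothed relaxation converges [Hazan and Shashua, 2010], with polynomial rates [Meshi et al., 2014] that can be accelerated [Lee et al., 2020]. Meshi and Schwing [2017] analyze its asynchronous version. For coordinate gradient methods, the known guarantees typically tie the step size or the number of workers to a delay bound [Peng et al., 2016, Cheung et al., 2021]. Wu et al. [2023] avoid this by assuming consistent reads and delays that are independent of the chosen blocks. We make no independence assumption.

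The study of arbitrary delays begins with Chazan and Miranker [1969], who characterize when a given linear iteration converges. Nested invariant boxes give a general sufficient condition [Bertsekas and Tsitsiklis, 1989], and Üresin and Dubois [1990] prove a converse for a given iteration on a finite domain. In convex optimization, the usual sufficient condition is diagonal dominance [Moallemi and Van Roy, 2010, Pond et al., 2024]. These results concern particular iterations, whereas ours characterizes the problems for which any local rule succeeds. Jaggard et al. [2017] derive oscillation for general dynamics from the existence of two stable states. Our smoothed problems have only one solution.

We borrow several tools. Computation trees are due to Wiberg [1996]. Tatikonda and Jordan [2002] use uniqueness on these trees to prove convergence of belief propagation, and Moallemi and Van Roy [2010] apply them to min-sum on convex objectives. Our upper bound is their argument. Rebeschini and Tatikonda [2019] study decay of influence in optimization more generally. Covers are a standard tool for anonymous networks [Angluin, 1980, Boldi and Vigna, 2002] and for message passing [Ruozzi and Tatikonda, 2013]. Our positive result for two labels combines classical monotone iteration [Bertsekas and El Baz, 1987] with the attractive double cover [Ruozzi and Jebara, 2014]. To our knowledge, the matching lower bound over all rules, the two hard models, and the oscillation theorem are new.

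## 3 Approach

Consider a finite simple graph $G$, labels $\{1,\dots,k\}$, and scores $\theta_i(x_i)$ and $\theta_{ij}(x_i,x_j)$. A *belief* $\mu_i$ is a point of the simplex $\Delta$ over the labels, and $d$ denotes total variation distance. We study objectives of the form

$$E(\mu)=\sum_i\big(V_i(\mu_i)-\langle\theta_i,\mu_i\rangle\big)+\sum_{ij}W_{ij}(\mu_i,\mu_j). \tag{1}$$

The LP relaxation minimizes (1) with $V_i=0$ and $W_{ij}=W^0_{ij}:=\min_\pi-\langle\theta_{ij},\pi\rangle$, where $\pi$ ranges over couplings of $\mu_i$ and $\mu_j$. A *ferromagnetic Potts* edge of weight $w>0$ has $\theta_{ij}=-w\,\mathbf 1[x_i\ne x_j]$, so that $W^0_{ij}=w\,d$.

An *$\eta$-approximation* is any choice of continuous convex terms with $|V_i|\le\eta$ and $|W_{ij}-W^0_{ij}|\le\eta$. It is an *$\eta$-smoothing* if every $V_i$ is also strictly convex. A smoothing has a unique minimizer $\mu^*$. The *soft-max* smoothing at temperature $\gamma$ is

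$$V_i=-\gamma H(\mu_i),\qquad W_{ij}=\min_\pi\big(-\langle\theta_{ij},\pi\rangle-\gamma H(\pi)\big),$$

where $H$ is entropy. It has $\eta=2\gamma\log k$, and its dual is the objective of Meshi and Schwing [2017].

**Algorithms:** In a *local rule*, the state $s_i$ of node $i$ consists of a private part and one message $m_{ij}$ for each neighbor $j$. Each component lies in a nonempty compact metric space, and $S_i$ denotes their product. There is a continuous update map $F_i$ and a continuous readout $B_i:S_i\to\Delta$.

The space of a message depends only on the data of its oriented edge. The private space, $F_i$ and $B_i$ depend only on $\theta_i$, $V_i$ and the ordered list of the data of the incident edges. Workers execute Algorithm 1.

**Algorithm 1** A worker running a local rule

1. Choose a node $i$.
2. Read $\hat s_i$ and the incoming messages $\hat m_{ji}$, possibly at different times.
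3. Write $s_i\leftarrow F_i\big(s_i;\hat s_i,(\hat m_{ji})_j\big)$ atomically, and repeat.

The first argument of $F_i$ is the value at the moment of writing. The model therefore allows plain stores, additive updates, and any other continuous read-modify-write operation.

A rule is *correct on trees* if the following holds for every finite tree built from the node and edge terms of the model, with arbitrary unary scores. From every initial state, some delay-free order of updates makes the beliefs converge to the minimizer.

For example, the soft-max Star update is

$$\delta_{ij}=\hat m_{ji}-\frac{\theta_i+\sum_l\hat m_{li}}{\deg(i)+1},\qquad m_{ij}(x_j)=\gamma\log\sum_{x_i}e^{(\theta_{ij}(x_i,x_j)-\delta_{ij}(x_i))/\gamma}, \tag{2}$$

with readout proportional to $\exp((\theta_i+\sum_j\delta_{ij})/\gamma)$. After normalizing additive constants, $m_{ij}$ is bounded in terms of $\theta_{ij}$, and $\delta_{ij}$ in terms of the local scores. Thus Star is a local rule that is correct on trees. So is its additive version, once it is clipped to a box containing these values.

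**Rounds:** An execution has $R$ *rounds* if its writes split into $R$ consecutive segments with two properties. Every node is written in every round. For $g\ge2$, the writes of round $g$ use only values written in round $g-1$ or $g$.

The initial state is arbitrary. So are the values read in round 1, which may predate the start. If delays are at most $\tau$ and every node is written in every window of $\sigma$ writes, then blocks of $\tau+\sigma$ writes are rounds. More generally, an execution has infinitely many rounds whenever every node is written infinitely often and old values eventually stop being read.

For a smoothed model, let $e(R)$ be the supremum of $d(B_i(s_i),\mu_i^*)$ over all executions and all states $s_i$ written in round $R$. The rule is *delay-proof* on that model if $e(R)\to0$.

## 4 Analysis

We first characterize the best possible error and then examine how it depends on the number of labels. Proofs are given in the supplementary material.

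For $R\ge1$, let $T_R(i)$ be the ball of radius $R$ around a copy of $i$ in the universal cover of $G$. Its nodes are the non-backtracking walks of length at most $R$ from $i$, and it inherits its terms from $G$. Fix the beliefs at depth $R$ to values $y$, minimize (1) over the other nodes, and call the resulting root belief $\mu_i^{R,y}$. The *boundary influence* is

$$\omega(R)=\max_i\ \sup_y\ d\big(\mu_i^{R,y},\mu_i^*\big).$$

**Theorem 1.** *Fix a pairwise model and a smoothing. Every local rule that is correct on trees satisfies $e(R)\ge\omega(R)$ for all $R\ge 1$. Min-sum applied to (1) is such a rule, and it satisfies $e(R+1)\le\omega(R)$. Hence a delay-proof local rule that is correct on trees exists if and only if $\omega(R)\to0$.*

The main difficulty in the lower bound is that a node always sees its own current state, so the scheduler cannot simply substitute an old one. We identify sets of states within which the scheduler can steer a node freely. Correctness on trees then forces these sets to contain every boundary-induced belief.

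The messages of min-sum are convex functions, so its role is to show that the lower bound is attained. With two labels, one number per node is enough for convergence.

**Theorem 2.** *Consider two labels and soft-max smoothing.*

*(a) For every pairwise model and every $\gamma>0$, exact coordinate minimization of (1) is delay-proof.*

*(b) Let $G$ be the complete graph on four nodes, with Potts weights $1$ and unary scores $(0,1/4)$, and let $\gamma\le1/9$. Every local rule that is correct on trees has $e(R)>1/8$ for $1\le R\le e^{1/(4\gamma)}/8$.*

Part (a) permits frustrated cycles, arbitrary degrees and arbitrarily strong couplings. Part (b) concerns a model on which sequential Star updates need only polynomially many steps in $1/\gamma$ [Meshi et al., 2014]. Tolerating every delay therefore has an exponential cost.

A third label changes the answer.

**Theorem 3.** *For every $k\ge3$ there are a ferromagnetic Potts model $G^\circ$ with $k$ labels and a constant $\eta_0>0$ such that every $\eta_0$-smoothing of $G^\circ$ has $\omega(R)\ge1/20$ for all $R$. Hence no local rule that is correct on trees is delay-proof on $G^\circ$.*

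This covers soft-max at all sufficiently low temperatures, and also quadratic and other convex regularizers of small magnitude. Some accuracy requirement is necessary. If all Potts weights are at most $\gamma\log3$, the second map in (2) contracts the seminorm $\max-\min$ by a factor $1/2$ [Birkhoff, 1957]. The first map expands it by at most $(2\deg(i)-1)/(\deg(i)+1)<2$. Star with plain stores is then delay-proof on every graph.

Theorem 3 excludes a guarantee that is uniform in the delay. It does not by itself exclude convergence for each fixed number of workers. We can exclude that as well for rules that only load and store.

Call an approximation of $G^\circ$ *homogeneous* if all $V_i$ coincide and each $W_{ij}$ is symmetric and depends only on the Potts weight. A *load-store rule with range $L$* is a local rule with the following properties.

1. **Plain stores.** $F_i$ ignores its first argument.
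2. **Convexity and continuity.** As $\theta_i$ varies within distance $L$ of its value in $G^\circ$, the space $S_i$ is a fixed compact convex subset of a normed space, and $F_i$ and $B_i$ are jointly continuous in their arguments and $\theta_i$.
3. **Symmetry.** Permutations of incident edges with identical data act linearly and continuously on $S_i$, permuting the messages accordingly. They commute with $F_i$ and leave $B_i$ unchanged.
4. **Locally optimal fixed points.** Consider a finite or infinite cover of $G^\circ$ with unary scores in this range. If no update changes the state, then the beliefs minimize (1) over every finite set of nodes, given the other beliefs.

For soft-max, Star satisfies these conditions for any $L$, with a sufficiently large box. So do its damped versions and coordinate minimization of (1). In each case the fixed-point equations imply the first-order optimality conditions.

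**Theorem 4.** *For the model $G^\circ$ there are constants $L$, $N_0$ and $c>0$ with the following property. Take any homogeneous $\eta_0$-approximation, possibly the LP itself, and any load-store rule with range $L$. Let $N_0$ workers choose nodes uniformly at random. There are initial pending writes and a scheduler, which sees each choice once it is made, such that:*

*(a) Every read is a consistent snapshot. With probability one, some belief swings infinitely often between two values at distance at least $1/10$.*

*(b) For all large $\tau$, with probability at least $1/2$, no delay exceeds $\tau$ during the first $e^{c\tau}$ swings.*

*If the scheduler also chooses the nodes, the oscillation is periodic and all delays are at most $N_0$.*

The constants are large, but they do not depend on the rule or on the approximation. In particular, no choice of damping repairs a load-store rule.

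## 5 Conclusion

For local rules with compact state and continuous updates, the ability to ignore delays is determined by boundary influence on the universal cover. Under soft-max smoothing this influence always vanishes with two labels. With three labels it can persist under every accurate convex smoothing, so some restriction on asynchrony is needed whichever such rule is used.

The assumptions also indicate the available remedies. One can restrict the scheduler, or use counters and a prescribed initial state to imitate a synchronous run. One can also settle for fixed accuracy and store every stage of a fixed-length computation [Awerbuch and Varghese, 1991]. Our lower bounds are worst-case and do not predict failure under typical schedules. It remains open to find the smallest number of workers in Theorem 4 and the critical temperature for Potts models on grids.

# Supplementary Material

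We repeatedly use the fact that a unique minimizer of a jointly continuous function over a fixed compact set depends continuously on the parameters.

## A Analysis for General Models

### A.1 Proof of Theorem 1: lower bound

**Invariant sets.** We define nested nonempty compact sets $A_0(i)\supseteq A_1(i)\supseteq\cdots$, starting from $A_0(i)=S_i$.

Let $I_g(i)$ be the set of inputs $(\hat s_i,(\hat m_{ji})_j)$ in which $\hat s_i\in A_g(i)$ and each $\hat m_{ji}$ is a component of some state in $A_g(j)$. Let $A_{g+1}(i)$ be a minimal nonempty closed subset $A\subseteq A_g(i)$ that satisfies $F_i(A\times I_g(i))\subseteq A$.

The set $A_g(i)$ itself has this invariance property. This is immediate for $g=0$, and otherwise follows from $I_g(i)\subseteq I_{g-1}(i)$. Compactness and Zorn's lemma therefore provide a minimal subset.

Minimality has the following consequence.

> (∗) For $g\ge1$ and $s\in A_g(i)$, the states reachable from $s$ by nonempty finite sequences of inputs from $I_{g-1}(i)$ are dense in $A_g(i)$.

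Indeed, their closure is a nonempty closed subset of $A_g(i)$, and it is invariant by continuity.

**The sets contain all boundary-induced beliefs.** We claim that $\mu_i^{R,y}\in B_i(A_R(i))$ for every $y$. The right side is compact and the left side is continuous in $y$. We may therefore assume that all beliefs in $y$ have full support.

The minimum of the objective on $T_R(i)$, as a function of the boundary beliefs, is convex and has a subgradient at $y$. Add this subgradient to the unary scores at depth $R$. The resulting tree model has a unique minimizer, whose boundary is $y$ and whose root belief is $\mu_i^{R,y}$.

Nodes at depth less than $R$ have the same local data, and hence the same rule, as their images in $G$. Start each node at depth $h<R$ in the set $A_{R-h}$ of its image, and start the boundary nodes arbitrarily.

Delay-free updates preserve these memberships, because a node at depth $h$ receives an input in $I_{R-h-1}$. For $h=R-1$, this uses the fact that a message space depends only on its edge. The root thus stays in $A_R(i)$. By correctness on trees, its belief converges to $\mu_i^{R,y}$ along some order of updates. This proves the claim.

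**The scheduler can reach the sets.** Fix an initial state $s^\circ\in\prod_iA_R(i)$. We prove the following by induction on $1\le g\le R$.

> Given $\zeta>0$ and a nonempty finite list in $A_g(i)$ for every $i$, there is a $g$-round execution from $s^\circ$ whose last round writes a state within $\zeta$ of every list entry. Moreover, each node finishes within $\zeta$ of its last entry.

By (∗), each node has a finite sequence of inputs from $I_{g-1}(i)$ that achieves this from $s_i^\circ$ with accuracy $\zeta/2$. If $g=1$, use these inputs directly.

If $g>1$, continuity gives $\zeta'>0$ such that perturbing the starting state and all inputs by at most $\zeta'$ preserves accuracy $\zeta$. For each node, list the states in $A_{g-1}$ that supply the required inputs, followed by its component of $s^\circ$. Apply the induction hypothesis to these lists with accuracy $\zeta'$. In round $g$, run the chosen sequences using the values written in round $g-1$. This completes the induction.

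Every state in $A_R(i)$ can therefore be approximated by a state written in round $R$. Together with the previous claim and continuity of $B_i$, this gives $e(R)\ge\omega(R)$. ∎

### A.2 Proof of Theorem 1: upper bound

Write $U_i(\mu)=V_i(\mu)-\langle\theta_i,\mu\rangle$. Min-sum stores

$$m_{ij}(\nu)=\min_\mu\Big[U_i(\mu)+W_{ij}(\mu,\nu)+\sum_{l\ne j}\hat m_{li}(\mu)\Big]-\text{const},\qquad \mu_i=\arg\min_\mu\Big[U_i(\mu)+\sum_l\hat m_{li}(\mu)\Big].$$

Take as the message space the convex functions that vanish at the uniform belief and satisfy

$$|m(\nu)-m(\nu')|\le\max_\mu|W_{ij}(\mu,\nu)-W_{ij}(\mu,\nu')|.$$

This space is compact in the supremum norm by the Arzelà–Ascoli theorem. The update maps into it and is continuous. On a tree, one inward and one outward sweep compute the minimizer from any initial state.

Now expand a belief written in round $R+1$ by repeatedly substituting the formula for the messages. In the expansion, a message sent from depth $h\le R$ was written in round $R+1-h$ or later, so it was produced by this formula.

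The belief is therefore the root of the minimizer on $T_R(i)$, with additional convex terms at depth $R$ only. If $y$ is the boundary of that minimizer, the belief equals $\mu_i^{R,y}$. Hence $e(R+1)\le\omega(R)$. ∎

## B Analysis for Two Labels

Call the labels $0$ and $1$, and write $p_i=\mu_i(1)$. Let $\Gamma_i(p)$ minimize (1) in coordinate $i$, given the other coordinates. This map is continuous. It takes values in $(0,1)$, because the entropy has infinite slope at the endpoints.

### B.1 Proof of Theorem 2(a)

Call an edge *attractive* if $\theta_{ij}(0,0)+\theta_{ij}(1,1)\ge\theta_{ij}(0,1)+\theta_{ij}(1,0)$, and *repulsive* otherwise.

On $(0,1)^2$, the function $W_{ij}$ is the conjugate of a log-partition function. Its Hessian is $\gamma$ times the inverse covariance matrix of the optimal coupling. Its mixed derivative is thus nonpositive on attractive edges and positive on repulsive edges. It follows that $\Gamma_i$ is nondecreasing in attractive neighbors and nonincreasing in repulsive ones. By continuity, this holds on the closed cube.

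Set $[\ell_i^0,u_i^0]=[0,1]$. Let $u_i^{g+1}$ be $\Gamma_i$ evaluated with attractive neighbors at $u^g$ and repulsive neighbors at $\ell^g$. Define $\ell_i^{g+1}$ with these roles reversed. By induction the intervals are nested, and every value written at $i$ in round $g$ lies in $[\ell_i^g,u_i^g]$. The endpoints converge to limits $\ell,u$ that satisfy the same recursion with equality.

Form a double cover of $G$ with an upper and a lower copy of each node. Attractive edges join copies on the same level, and repulsive edges join copies on opposite levels. The point $(u,\ell)$ is interior and coordinatewise optimal for (1) on this cover, and so is $(p^*,p^*)$. The objective is differentiable at both points and strictly convex, so the points coincide. Hence $u=\ell=p^*$ and $e(R)\to0$. ∎

### B.2 Proof of Theorem 2(b)

By symmetry, all coordinates of $p^*$ are equal. Their common value minimizes $-p+4V(p)+6W(p,p)$. The last two terms are differentiable and symmetric about $1/2$, so this value exceeds $1/2$.

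Let $\varepsilon=e^{-1/(4\gamma)}$ and suppose $R\varepsilon\le1/8$. On $T_R(i)$, assign the value $y_h=3/8-h\varepsilon\in[1/4,3/8]$ to every node at depth $h$. We show that every partial derivative at a non-boundary node is positive.

For the optimal coupling $\pi$ of an edge, the Lagrange conditions give

$$\partial_1W=1+\gamma\log\frac{\pi_{10}}{\pi_{00}}=-1+\gamma\log\frac{\pi_{11}}{\pi_{01}}.$$

The contributions to the derivative at depth $h$ are bounded as follows.

- On an edge to a child, $\pi_{10}-\pi_{01}=\varepsilon$. Hence $\partial_1W\ge1+\gamma\log\varepsilon=3/4$.
- On the edge to the parent, attractiveness gives $\pi_{11}/\pi_{01}\ge y_h/(1-y_h)\ge1/3$. Hence $\partial_1W\ge-1-\gamma\log3$.
- The node term has derivative at least $-1/4-\gamma\log3$.

Each non-boundary node has at least two children and at most one parent. Its derivative is therefore at least $1/4-2\gamma\log3>0$.

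Thus $\Gamma(y)\le y$ on the non-boundary nodes. Keep the boundary fixed and iterate the monotone map $\Gamma$. The iterates decrease to an interior fixed point, which is the conditional minimizer. Its root value is at most $3/8$, so $\omega(R)>1/8$. Theorem 1 completes the proof. ∎

## C Analysis for Three or More Labels

We build a cluster of nodes whose beliefs encode a point in the plane, and link clusters along four directions. Suitably chosen neighbors on two diagonals pull a cluster outward with combined strength $\sqrt2$. The neighbors along the outward direction resist with strength at most $1$. This strict margin survives every accurate approximation.

### C.1 The model

For an ordering $(a,b,c)$ of $\{1,2,3\}$, define

$$g_{abc}(\mu,r)=\|r-\mu\|_1-\big(r(b)-\mu(b)\big)+\big(r(c)-\mu(c)\big)+r(c).$$

This function is nonnegative. For beliefs supported on $\{1,2,3\}$, it vanishes exactly when $r(a)=\mu(a)$ and $r(c)=0$.

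A *cluster* has six nodes with beliefs $z=(\alpha,\beta,r_0,r_1,r_2,r_3)\in\Delta^6$. Define

$$P(z)=g_{123}(\alpha,r_0)+g_{123}(\beta,r_0)+g_{312}(\alpha,r_1)+g_{231}(\alpha,r_2)+g_{321}(\beta,r_2)+g_{231}(\beta,r_3)+P_0(z),$$

where $P_0$ is the total mass on labels greater than $3$. For $K>0$, the function $KP$ is the LP objective of six Potts edges of weight $2K$, together with unary scores.

The zero set $Z$ of $P$ consists of the following points $z(\xi)$:

$$\begin{aligned}
\alpha&=(\tfrac14+\xi_1,\ \tfrac12+\xi_2,\ \tfrac14-\xi_1-\xi_2), & \beta&=(\tfrac14+\xi_1,\ \tfrac14+\xi_2-\xi_1,\ \tfrac12-\xi_2),\\
r_0&=(\tfrac14+\xi_1,\ \tfrac34-\xi_1,\ 0), & r_1&=(\tfrac34+\xi_1+\xi_2,\ 0,\ \tfrac14-\xi_1-\xi_2),\\
r_2&=(0,\ \tfrac12+\xi_2,\ \tfrac12-\xi_2), & r_3&=(0,\ \tfrac14+\xi_2-\xi_1,\ \tfrac34-\xi_2+\xi_1).
\end{aligned}$$

Here $\xi$ ranges over the triangle $\xi_1\ge-1/4$, $\xi_1+|\xi_2|\le1/4$. This triangle contains the disc of radius $1/(4\sqrt2)$ about the origin.

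Let $u_j=(\cos(j\pi/4),\sin(j\pi/4))$ for $j\in\mathbb Z_8$. Let $w_0=w_2=1$ and $w_1=w_3=1/\sqrt2$. The formulas above give

$$w_l\,d\big(r_l(\xi),r_l(\xi')\big)=|\langle u_l,\xi-\xi'\rangle|,\qquad l=0,1,2,3. \tag{3}$$

The model $G^\circ$ consists of $D+1$ clusters, each with objective $KP$, where $D>8$ is even. For each $l$, the nodes $r_l$ of every two clusters are joined by a Potts edge of weight $w_l/D$. We call these edges *links*. Corresponding nodes order their edges alike, with internal edges first.

### C.2 A typed cover

Set $t=1/10$ and $Z_j=\{z(\xi):\langle u_j,\xi\rangle\ge t\}$. These sets are nonempty, compact and convex.

We construct a connected cover $\tilde G$ of $G^\circ$ in which clusters stay intact and each cluster has a *type* $j\in\mathbb Z_8$. In a cluster of type $j$, the $D$ links at $r_l$ lead to the following types.

- Eight links lead to the eight types, one each.
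- The other $D-8$ links, called *main* links, lead to the type $i\in\{l,l+4\}$ with $\langle u_i,u_j\rangle>0$. If $\langle u_l,u_j\rangle=0$, they are split equally between $l$ and $l+4$.

To build $\tilde G$, start with a cluster of any type above any cluster of $G^\circ$. Repeatedly attach a new cluster to each unused link, above the appropriate cluster of $G^\circ$. A new cluster has one link already in use. Every type occurs in every prescribed list, so its remaining links can always be assigned the required types.

For a cluster of $\tilde G$, let $\Phi(z)$ be the sum of all terms that involve it, with the other clusters held fixed. Distances in $\Delta^6$ are Euclidean.

**Lemma 1.** *There are constants $0<\rho\le1/20$, $K$, $D$ and $\eta_0>0$, depending only on $k$, such that the following holds for every $2\eta_0$-approximation. Consider a cluster of type $j$. Suppose every linked cluster lies within $3\rho$ of $Z_{j'}$, where $j'$ is its type. Then every minimizer of $\Phi$ lies within $\rho$ of $Z_j$.*

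*Proof.* We fix $\rho$ and $D$ at the end. Given $\rho$, use compactness to choose $K$ so that $P(z)\le6/K$ implies $\operatorname{dist}(z,Z)\le\rho$. Choose $\eta_0$ so that $2\eta_0(12+4D)\le\rho$. Then $\Phi$ differs from its LP version by at most $\rho$.

Let $z$ minimize $\Phi$, and let $q=\sqrt2\,t\,u_j$, which lies in the triangle. The LP cost of the links lies in $[0,4]$. Comparing $z$ with $z(q)$ gives $KP(z)\le6$, so $z$ is within $\rho$ of some $z(\xi)$. It remains to show that $\langle u_j,\xi\rangle\ge t$.

Replace each linked cluster by its nearest point $z(\xi')$ in its set $Z_{j'}$, and define

$$\varphi(x)=\frac1{D-8}\sum_{l=0}^3\ \sum_{\text{main links at }r_l}|\langle u_l,x-\xi'\rangle|.$$

By (3), the LP link costs at $z$ and $z(q)$ differ from $\varphi(\xi)$ and $\varphi(q)$, respectively, by $O(\rho+1/D)$. Since $P(z)\ge0=P(z(q))$, minimality gives

$$\varphi(\xi)-\varphi(q)\le C(\rho+1/D), \tag{4}$$

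where $C$ depends only on $k$.

A main link to type $i$ contributes $|\langle u_i,x\rangle-a|$, where $a=\langle u_i,\xi'\rangle\ge t$. Each of the types $j$ and $j\pm1$ has total weight $1$ in $\varphi$, and each of the types $j\pm2$ has total weight $1/2$.

For $i\ne j$ we have $\langle u_i,q\rangle\le t\le a$, and hence

$$|\langle u_i,\xi\rangle-a|-|\langle u_i,q\rangle-a|\ge\langle u_i,q-\xi\rangle.$$

For $i=j$, the same difference is at least $-|\langle u_j,q-\xi\rangle|$. Summing, and using $u_{j-1}+u_{j+1}=\sqrt2u_j$ and $u_{j-2}+u_{j+2}=0$, we obtain

$$\varphi(\xi)-\varphi(q)\ge\sqrt2\,\langle u_j,q-\xi\rangle-|\langle u_j,q-\xi\rangle|.$$

If $\langle u_j,\xi\rangle<t$, the right side exceeds $(\sqrt2-1)^2t$. This contradicts (4) once $\rho$ and $1/D$ are small enough. ∎

Points within $\rho$ of $Z_0$ have $r_0(1)\ge3/10$. Points within $\rho$ of $Z_4$ have $r_0(1)\le1/5$. Their beliefs at $r_0$ are therefore at distance at least $1/10$.

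### C.3 Proof of Theorem 3

First consider a $2\eta_0$-smoothing whose terms are continuously differentiable. Give each cluster of $\tilde G$ the set of points of $\Delta^6$ within $\rho$ of its $Z_j$, and take the product of these sets. This product is convex, and it is compact in the product topology.

Simultaneously replace every cluster by the unique minimizer of its $\Phi$. This map is continuous, and by Lemma 1 it maps the product into itself. The Schauder–Tychonoff theorem states that a continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point. At this fixed point, every node satisfies its first-order optimality condition.

These conditions are preserved by lifting to the universal cover, which is common to $\tilde G$ and $G^\circ$. By convexity, the lifted beliefs minimize the objective on every ball, given its boundary.

Carry out this construction twice, with starting types $0$ and $4$ above the same cluster of $G^\circ$. Let $i$ be the node $r_0$ of that cluster. For every $R$ we obtain two boundary conditions on $T_R(i)$ whose root beliefs are at distance at least $1/10$.

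For a general $\eta_0$-smoothing, approximate its terms uniformly by differentiable convex terms. Moreau envelopes suffice, with a vanishing quadratic added to the node terms. For fixed $R$, take convergent subsequences of the two configurations on $T_R(i)$. Their limits are conditional minimizers for the original terms, and their roots remain at least $1/10$ apart.

At least one of the two roots is at distance at least $1/20$ from $\mu_i^*$. Thus $\omega(R)\ge1/20$, and Theorem 1 gives the last assertion. ∎

### C.4 Proof of Theorem 4

We first find finitely many states that reproduce one another exactly. We then give a schedule that keeps them all in use.

**A fixed point with feedback.** Let $\Omega$ bound $\max\Phi-\min\Phi$ over all neighboring beliefs and all $\eta_0$-approximations. Set $\Lambda=2\Omega/\rho^2$ and $L=4\Lambda$. Let $C_j$ be the closed $2\rho$-neighborhood of $Z_j$, and define

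$$\psi_j(z)=\tfrac\Lambda2\operatorname{dist}(z,C_j)^2.$$

This function is convex and continuously differentiable, and $\|\nabla\psi_j\|\le L$ on $\Delta^6$.

For each type $j$ and each $l$, fix an assignment of neighbor types to the $D$ links at $r_l$, with the counts of Section C.2. Take as unknowns a state $s_{j,v}$ for each of the six cluster nodes $v$, and a perturbation $h_j$ of their unary scores with $\|h_j\|\le L$.

Require $s_{j,r_l}$ to be invariant under all permutations of the links that preserve their assigned types. Such states exist by averaging, and they form a compact convex set. Invariance makes the message from type $j$ to type $j'$ along an $l$-link well defined.

Define a map on the unknowns in two parts.

- Replace each $s_{j,v}$ by its update under the scores $\theta+h_j$. The inputs are $s_{j,v}$, the internal messages of type $j$, and the link messages sent to type $j$ by the assigned types.
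- Replace $h_j$ by $-\nabla\psi_j(z_j)$, where $z_j$ collects the six readouts of type $j$.

The map is continuous, and symmetry of the rule preserves the invariance requirement. By the Schauder–Tychonoff theorem it has a fixed point.

**The feedback vanishes.** Place these states and scores on $\tilde G$, permuting links as needed. No update changes the resulting state. Since fixed points are locally optimal, $z_j$ minimizes $\Phi_j(z)-\langle h_j,z\rangle$. Here $\Phi_j$ is the unperturbed objective of a cluster of type $j$, with its neighbors at the points $z_{j'}$.

Because $-h_j=\nabla\psi_j(z_j)$ and $\psi_j$ is convex, $z_j$ also minimizes $\Phi_j+\psi_j$. Comparison with a point of $Z_j$ gives $\psi_j(z_j)\le\Omega$. Thus every $z_j$ is within $3\rho$ of $Z_j$.

Lemma 1 now places all minimizers of $\Phi_j$ within $\rho$ of $Z_j$, where $\psi_j$ vanishes. The functions $\Phi_j+\psi_j$ and $\Phi_j$ therefore have the same minimizers. It follows that $z_j$ is within $\rho$ of $Z_j$ and that $h_j=0$. The states thus reproduce one another under the original scores.

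**Versions.** A *version* of a node of $G^\circ$ is one of its eight states $s_{j,v}$ under some permutation of its links. We index versions by type and permutation, so their number depends only on $G^\circ$.

Each version is the result of updating from a snapshot that consists of that version and one version of each neighbor. For an internal neighbor, use a version of the same type $j$. For a link assigned type $j'$, use a version of type $j'$ that assigns type $j$ to the returning link. Such a version exists because every type occurs in every list.

Fix one such snapshot for each version. A *slot* is a pair consisting of a snapshot and one of its entries, and it *names* the version in that entry. Let $N$ be the number of slots, and set $N_0=2N$.

**The schedule.** Divide the workers into two teams, each with one worker per slot. Initially, each worker of the first team is about to store the version named by its slot. A *generation* consists of three steps.

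1. Run each worker of the second team in turn until it draws the node of the version named by its slot. Pause it before it reads. When it draws any other node, let it complete the update. This step ends almost surely and does not affect the pending values of the first team.
2. Go through the versions one at a time. For each, release the pending stores that form its snapshot. Then let the second-team workers whose slots name that version read and compute. Each obtains that version and is paused before storing.
3. Exchange the roles of the teams.

The initial situation is restored, and no store takes place during any read. Every version is stored in every generation. In particular, each node $r_0$ takes its type-$0$ and type-$4$ beliefs in every generation, and these are at least $1/10$ apart. This proves (a).

Let $n$ be the number of nodes of $G^\circ$. The number of stores in a generation is a sum of $N$ geometric variables with mean $n$. It exceeds $\tau/2$ with probability at most $Ne^{1-\tau/(2Nn)}$. Every value is stored in the generation in which it was computed or in the next one. A union bound proves (b) with $c=1/(4Nn)$.

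If the scheduler chooses the nodes, step 1 produces no stores. The execution is then periodic, each generation contains $N$ stores, and every delay is at most $2N=N_0$. ∎
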